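\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\rad}{\operatorname{rad}}

\begin{document}
\begin{frontmatter}

\title{On the best decay rate of an Euler--Bernoulli beam controlled by springs, dampers and $N$ masses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast the energy of a cantilever Euler--Bernoulli beam can be made to decay by a passive linear mechanical device. The device may contain any number of springs, dampers and ideal levers, and $N$ masses. It adds no static stiffness beyond that of the boundary springs. For every beam whose density and rigidity are bounded above and away from zero, we prove that the decay rate is at most $(8/\pi+o(1))\,\omega_1N$, uniformly over all devices, where $\omega_1$ is the fundamental frequency. For every beam with smooth coefficients, we prove that a rate of order $N$ is attained by a device attached only to the tip, with no interior damping. Thus passive boundary control of such a beam achieves every decay rate $\sigma$, and the least number of masses needed is of exact order $\sigma$. If the device may act along the beam and $\omega_j\ge(2j-1)\omega_1$ for all $j$, as for the uniform cantilever, then the constant $8/\pi$ is sharp.
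\end{abstract}
\end{frontmatter}

\section{Introduction}

This paper concerns the fastest decay that a passive mechanical device can impose on the beam
\begin{equation}\label{1}
\left\{\begin{array}{l}
\rho(x)u_{tt}+\mu(x)u_t+(r(x)u_{xx})_{xx}=0,\quad 0<x<\ell,\ t>0,\\[3pt]
u(0,t)=u_x(0,t)=0,\\[3pt]
-(ru_{xx})(\ell,t)=k_ru_x(\ell,t)+k_au_{xt}(\ell,t),\\[3pt]
(ru_{xx})_x(\ell,t)=k_du(\ell,t)+k_vu_t(\ell,t).
\end{array}\right.
\end{equation}
Here $u$ is the deflection, $\rho$ the density, $r$ the flexural rigidity and $\mu\ge0$ the viscous damping. The constants $k_r,k_d\ge0$ describe the boundary springs and $k_a,k_v\ge0$ the boundary dampers. The \emph{decay rate} is the supremum of the numbers $\sigma$ for which, with some $M$, the energy of every solution satisfies $\mathcal E(t)\le Me^{-\sigma t}\mathcal E(0)$.

Exponential stability under boundary dampers was proved in \cite{CDKP} and, for variable coefficients, in \cite{Guo,Augner}. Morg\"ul \cite{Morgul} proved it for a class of passive dynamic boundary controllers. Baysal, Hasanov and Kawano \cite{BHK} asked how the rate depends on the physical parameters, and gave an explicit rate for (\ref{1}) when $\inf\mu>0$. Their rate stays below $4\ell^{-2}(\inf r/\sup\rho)^{1/2}$ however the springs and dampers are chosen. This raises two questions. Can a passive device make the beam decay as fast as one wishes? If it can, what must the device contain?

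For a string, viscous damping alone gives arbitrarily fast decay \cite{CC,FHS}. For beams, arbitrary rates have been obtained by active state feedback \cite{SGK}, and time-dependent damping has the same effect on abstract second order equations \cite{GGH}. For finitely many oscillators, the rate was optimized over damping matrices in \cite{FL} and, for a two-mass system, over controllers of fixed order in \cite{HO}. The practical way to improve on dampers is to add auxiliary masses, as in multiple tuned mass dampers \cite{RK} and inerter networks \cite{Smith}. We know of no earlier result relating the attainable decay rate of a beam to the number of such masses.

We consider the devices defined in Section 2. They consist of springs, dampers, ideal levers and at most $N$ masses, and add no static stiffness beyond $k_r,k_d$. Let $\sigma^*(N)$ be the supremum of the decay rate over all these devices and all $\mu,k_a,k_v$. Let $\sigma^{\rm tip}(N)\le\sigma^*(N)$ be the supremum over devices that act only by a force at $x=\ell$, with $\mu=0$ and $k_a=0$. Let $\omega_1\le\omega_2\le\cdots$ be the undamped frequencies. We prove the following, as $N\to\infty$.
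\begin{itemize}
\item If $\rho,r$ are bounded above and away from zero, then $\sigma^*(N)\le(8/\pi+o(1))\,\omega_1N$ (Theorem \ref{T1}).
\item If $\rho,r$ are also smooth, then $\sigma^{\rm tip}(N)\ge cN$ with $c>0$ (Theorem \ref{T2}).
\item If $\omega_j\ge(2j-1)\omega_1$ for all $j$, then $\sigma^*(N)\sim(8/\pi)\,\omega_1N$ (Theorem \ref{T3}).
\end{itemize}
The beam has only $O(\sqrt\sigma)$ frequencies below $\sigma$. So reaching the rate $\sigma$ takes far more than one mass for each of those modes.

The upper estimate uses the indefinite inner product that Krein and Langer \cite{KL} brought to damped oscillations. Its constant is related to the estimates for Volterra operators in \cite{GK}. Unlike spectral enclosures such as those of \cite{JTTV}, it involves no information about the damping. The lower estimate combines three classical tools: correction of a cut-off function by a Cauchy integral, the Schur algorithm \cite{Garnett}, and reciprocal network synthesis \cite{YT,Willems}.

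\section{Energy identity and dissipativity of the coupled system}

Throughout, the coefficients are measurable and
\begin{equation}\label{2}
0<\rho_0\le\rho(x)\le\rho_1,\qquad 0<r_0\le r(x)\le r_1,\qquad k_r,k_d\ge0 .
\end{equation}
Let $V=\{u\in H^2(0,\ell):u(0)=u'(0)=0\}$, with complex scalars and the norm
\[
\|u\|_V^2=\int_0^\ell r|u''|^2dx+k_r|u'(\ell)|^2+k_d|u(\ell)|^2 .
\]
Let $\varphi_j$ be the real undamped modes, orthonormal in $L^2_\rho=L^2(\rho\,dx)$. The embedding $V\to L^2_\rho$ has singular values $1/\omega_j$. The unit uniform cantilever has frequencies $\kappa_j^2$, where $\kappa_1=1.875\ldots$, $\kappa_2=4.694\ldots$ and $\kappa_j>(j-1)\pi$. Comparison with it, and the test function $x^2(\ell-x)^2$, give
\begin{equation}\label{3}
\omega_j\ge aj^2,\quad a:=\frac{3.5}{\ell^2}\sqrt{\frac{r_0}{\rho_1}},\qquad
\omega_1\le\frac{22.5}{\ell^2}\sqrt{\frac{r_1}{\rho_0}} .
\end{equation}

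A \emph{device with $N$ masses} consists of a Hilbert space $V_1$ and bounded operators
\[
P=P^*\ge0\ \text{ on }U:=V\oplus V_1,\qquad Q=Q^*\ge0\ \text{ on }\mathbb C^N,\qquad B_1:\mathbb C^N\to U .
\]
Write $q=(u,v)\in U$, and let $B_0:L^2_\rho\to U$ be the adjoint of the map $q\mapsto u$. The coupled system and its energy are
\begin{equation}\label{4}
B_0u_{tt}+B_1w_t+Pq_t+q=0,\qquad Qw_t+w=B_1^*q_t,
\end{equation}
\[
\mathcal E=\tfrac12\big(\|u\|_V^2+\|u_t\|^2_{L^2_\rho}+\|v\|^2+|w|^2\big).
\]
The vector $v$ lists the scaled extensions of the springs of the device, and $w$ lists the scaled velocities of its masses or inerters. The operators $P$ and $Q$ describe the dampers, with $Q$ allowing a damper in series with a mass. Arbitrary linear combinations of displacements are allowed, which amounts to ideal levers. The orthogonal sum $V\oplus V_1$ expresses that no static stiffness is added.

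System (\ref{1}), with bounded $\mu$, is the case $N=0$, $V_1=0$ and
\[
\langle Pu,u\rangle=\int_0^\ell\mu|u|^2dx+k_a|u'(\ell)|^2+k_v|u(\ell)|^2 .
\]
A tuned mass damper at $x_0$, with mass $m$, stiffness $k$ and damping $c$, has $V_1=\mathbb C$, $Q=0$, $\langle Pq,q\rangle=(c/k)|v|^2$ and $B_1^*q=\sqrt m\,(u(x_0)+v/\sqrt k)$. Kelvin--Voigt damping is another choice of $P$. A \emph{tip device} is a real device with $\dim V_1<\infty$ for which $\langle Pq,q\rangle$ and $B_1^*q$ depend on $u$ only through $u(\ell)$.

Put $W=L^2_\rho\oplus\mathbb C^N$, $B=(B_0,B_1)$ and $\hat Q=0\oplus Q$. For $\mathbf x=(q,u_t,w)\in U\oplus W$, system (\ref{4}) reads
\begin{equation}\label{5}
T\mathbf x_t+\mathbf x=0,\qquad T=\begin{pmatrix}P&B\\-B^*&\hat Q\end{pmatrix},\qquad \mathcal E=\tfrac12\|\mathbf x\|^2 .
\end{equation}
The consistent states form the closure of the range of $T$. We write $\rad T$ for the spectral radius.

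\begin{proposition}\label{P1}
System (\ref{5}) defines a contraction semigroup on the consistent states. Its classical solutions satisfy
\[
\frac{d\mathcal E}{dt}=-\langle Pq_t,q_t\rangle-\langle Qw_t,w_t\rangle,
\]
and its decay rate is at most $2/\rad T$.
\end{proposition}
\textbf{Proof.} We have $\Re T=P\oplus\hat Q\ge0$. Hence $\ker T=\ker T^*$ reduces $T$, and $\mathcal A=-T^{-1}$ is densely defined and maximal dissipative on $(\ker T)^\perp$. The identity follows from $\mathbf x=-T\mathbf x_t$. If $z\ne0$ is in the spectrum of $T$, then $-1/z$ is in that of $\mathcal A$. Therefore $\|e^{t\mathcal A}\|\ge e^{-t/|z|}$. \hfill$\Box$

\section{Upper estimate of the decay rate}

We first treat matrices of the form (\ref{5}). In Propositions \ref{P2} and \ref{P3} we assume that $\dim U<\infty$, $P>0$ and $Q>0$. We also replace $L^2_\rho$ by the span $W_0$ of finitely many first modes, on which $B_0$ has the singular values $1/\omega_j$. An eigenvector of $T$ with an eigenvalue on the imaginary axis would lie in $W_0\cap\ker B_0=\{0\}$. So all eigenvalues have positive real part. Put $\varepsilon=\rad T$ and $m=\dim W$.

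The matrix $T$ is selfadjoint for the form $[\mathbf x,\mathbf y]=\langle J\mathbf x,\mathbf y\rangle$, where $J=I_U\oplus(-I_W)$. By Pontryagin's theorem \cite{GLR}, $T$ has an invariant subspace $L$ of dimension $m$ on which this form is nonpositive. The $J$-orthogonal complement $L'$ of $L$ is invariant and nonnegative. We can write $L=\{(Ky,y):y\in W\}$ with $\|K\|\le1$, so $T|_L$ is similar to
\[
T_L=\hat Q-B^*K .
\]
Let $z_1,\dots,z_m$ be the eigenvalues of $T_L$ in order of decreasing modulus, and set
\[
x_k=|z_k|/\varepsilon\in(0,1],\qquad X=x_1+\dots+x_m .
\]
With $L_0=L\cap L'$, the form is positive definite on $L'/L_0$ and negative definite on $L/L_0$. Thus $T$ induces selfadjoint operators on these quotients. Their eigenvalues, denoted by $y_j^+$ and $y_j^-$ respectively, lie in $(0,\varepsilon]$.

The first estimate does not involve the eigenvalues $y_j^+$, however many there are. This is why the number of springs and dampers will not matter.

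\begin{proposition}\label{P2}
If $\varepsilon\omega_1<1$, then $\varepsilon\omega_1(1+2X)\ge\pi/2$.
\end{proposition}
\textbf{Proof.} Let $f(z)=\prod(z-z_k)$ and $\bar f(z)=\prod(z-\bar z_k)$. The real polynomial
\[
p(z)=(z+\varepsilon)\prod_k(z+z_k)(z+\bar z_k)
\]
has odd degree and all its zeros in $\Re z<0$. By the Hermite--Biehler theorem, its even and odd parts satisfy
\[
h(z):=\frac{p_e(z)}{p_o(z)}=\sum_k\frac{a_k}{z-i\nu_k},\qquad a_k>0,
\]
where the real numbers $\nu_k$ are placed symmetrically about $0$. Since $p_e(z)-p_o(z)=p(-z)$, we have $h-1=gf\bar f$ with $g(z)=(\varepsilon-z)/p_o(z)$. The function $g$ is nonnegative on $(0,\varepsilon]$.

As $f(T)$ vanishes on $L$, the range of $\bar f(T)$ lies in $L'$. The spectral theorem on $L'/L_0$ gives
\begin{equation}\label{6}
[T^s(h(T)-I)\mathbf x,\mathbf x]=[T^sg(T)\bar f(T)\mathbf x,\bar f(T)\mathbf x]\ge0,\qquad s=0,2 .
\end{equation}
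Take for $\mathbf x$ the unit vector $\varphi_1\in W_0$. Then $J\mathbf x=-\mathbf x$, $\langle T\mathbf x,\mathbf x\rangle=0$ and $\langle T^2\mathbf x,\mathbf x\rangle=-\omega_1^{-2}$. The numbers $c_k=a_k\Re\langle(T-i\nu_k)^{-1}\mathbf x,\mathbf x\rangle$ are nonnegative, because $\Re T\ge0$. Using
\[
\frac{z^2}{z-i\nu}=z+i\nu-\frac{\nu^2}{z-i\nu},
\]
the two inequalities (\ref{6}) become $\sum c_k\le1$ and $\sum c_k\nu_k^2\ge\omega_1^{-2}$. Hence $\nu:=\max\nu_k\ge1/\omega_1>\varepsilon$.

Since $p_o(i\nu)=0$, the number $p(i\nu)$ is real. Dividing it by $(i\nu)^{2m+1}$ and conjugating, we see that
\[
\Big(1+\frac{i\varepsilon}{\nu}\Big)\prod_k\Big(1-\frac{|z_k|^2}{\nu^2}+\frac{2i\Re z_k}{\nu}\Big)
\]
is purely imaginary. Every factor lies in the open first quadrant, so the arguments add up to at least $\pi/2$. They are at most $\arctan(\varepsilon/\nu)$ and $2\arctan(|z_k|/\nu)$ respectively. Thus $\pi/2\le\varepsilon(1+2X)/\nu$. \hfill$\Box$

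\medskip
The second estimate will show that $X$ cannot be much larger than $N$, whatever the sizes of the masses.

\begin{proposition}\label{P3}
For $1\le k\le m-N$,
\begin{equation}\label{7}
x_1x_2\cdots x_{N+k}\le4^Ne^{2X}\prod_{j=1}^k\frac1{\varepsilon\omega_j}.
\end{equation}
\end{proposition}
\textbf{Proof.} By scaling we may take $\varepsilon=1$. The operator induced by $T$ on $(U\oplus W)/L'$ is dual to $T|_L$ and has the eigenvalues $\bar z_k$. Consequently
\begin{equation}\label{8}
\det(I+T)=\prod_k|1+z_k|^2\,\frac{\prod(1+y_j^+)}{\prod(1+y_j^-)}
\le e^{2X}\exp\int_0^1\frac{\xi(t)\,dt}{1+t},
\end{equation}
where $\xi(t)=\#\{y_j^+>t\}-\#\{y_j^->t\}$.

Let $t$ not be an eigenvalue of $T$. In $(L+L')/L_0$ take the span of the eigenvectors with $y_j^+>t$ and those with $y_j^-<t$. Its preimage in $L+L'$ has dimension $m+\xi(t)$, and $[(T-t)\mathbf x,\mathbf x]\ge0$ on it. This preimage meets $U$ in a subspace of dimension at least $\xi(t)$, on which $\langle(P-t)q,q\rangle\ge0$. So the eigenvalues $p_1\ge p_2\ge\cdots$ of $P$ satisfy $\xi(t)\le\#\{p_j\ge t\}$. Then (\ref{8}) gives
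\[
\det(I+T)\le e^{2X}\prod_j\big(1+\min(p_j,1)\big).
\]

On the other hand, $\det(I+T)=\det(I+Q)\prod_j\pi_j$, where $\pi_1\ge\pi_2\ge\cdots$ are the eigenvalues of $I+P+B(I+\hat Q)^{-1}B^*$. We put $\pi_j=1$ for $j>\dim U$. Since $\pi_j\ge1+p_j$, the factors with $j>N$ can be cancelled:
\begin{equation}\label{9}
\det(I+Q)\,\pi_1\cdots\pi_N\le2^Ne^{2X}.
\end{equation}

Write $T_L=(I+\hat Q)S$. The singular values of $S$ satisfy $s_j(S)\le1+\sqrt{\pi_j-1}\le2\pi_j$. Also $S$ differs from $-B_0^*K$ by an operator of rank at most $N$, so $s_{N+j}(S)\le1/\omega_j$. The product inequalities of Weyl and Horn \cite[Section 3.3]{HJ} give
\[
|z_1\cdots z_{N+k}|\le\det(I+Q)\prod_{j\le N+k}s_j(S).
\]
Now (\ref{7}) follows from (\ref{9}). \hfill$\Box$

\begin{theorem}\label{T1}
Assume (\ref{2}). There is a constant $C$, depending only on $r_1\rho_1/(r_0\rho_0)$, such that for all $N\ge0$
\begin{equation}\label{10}
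\sigma^*(N)\le\frac8\pi\,\omega_1N+C\omega_1\frac{N+1}{\log(N+2)} .
\end{equation}
\end{theorem}
\textbf{Proof.} By Proposition \ref{P1}, it suffices to bound $2/\rad T$ by the right side. Adding zero rows and columns to $T$, we may suppose that there are exactly $N$ masses.

Consider first the matrices above. We may assume $\varepsilon\omega_1<1$. Put $b=2e^2\omega_1/a$, which by (\ref{3}) is bounded in terms of $r_1\rho_1/(r_0\rho_0)$. Suppose that $X\ge\max(N,X_0)$, where $X_0$ is large in terms of this bound. Proposition \ref{P2} gives $1/\varepsilon\le2\omega_1X$. From (\ref{3}), (\ref{7}) and $k!\ge(k/e)^k$ we get
\[
x_{N+k}^{\,N+k}\le e^{4X}\,(bX/k^2)^k .
\]

If $16X/\log X\le k\le3X$, then $bX/k^2\le X^{-1/2}$ and $e^{4X}\le X^{k/4}$. Hence $x_{N+k}\le\exp(-k\log X/(16X))$, and these terms add up to at most $16X/\log X$. If $k>3X$, then $x_{N+k}\le e^{4/3}(bX/k^2)^{3/4}$. These terms add up to $O(b^{3/4}X^{1/4})\le X/\log X$. At most $N+16X/\log X$ terms remain, each at most $1$. Therefore
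\[
X\le N+33X/\log X .
\]
For large $X_0$ this implies $X\le2N$, and then $X\le N+66N/\log N$. So in every case $X\le N+C(N+1)/\log(N+2)$. Proposition \ref{P2} gives $2/\varepsilon\le(4/\pi)\omega_1(1+2X)$, which is the required bound.

In general, approximate $T$ in norm by operators $T'$ obtained as follows. Truncate $B_0$ to finitely many first modes. Replace $Q$ by a positive definite matrix, and $P$ by a positive definite operator $P'$ with finite spectrum. The images of the range of the truncated $B$ under the spectral projections of $P'$ span a finite-dimensional subspace that reduces $P'$. Hence $T'$ has a direct summand of the kind just treated, and $2/\rad T'$ obeys the bound. The spectral radius is upper semicontinuous, so $2/\rad T$ obeys it too. \hfill$\Box$

\section{Energy decay estimate for a device at the tip}

In this section $\rho,r\in C^\infty[0,\ell]$. The letters $c,C$ denote positive constants depending only on the beam and on $k_r,k_d$. For $j\in\mathbb Z\setminus\{0\}$ put
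\[
\omega_{-j}=-\omega_j,\qquad\beta_j=\tfrac12\varphi_{|j|}(\ell)^2,\qquad t_j(\lambda)=\frac{\beta_j}{\lambda-i\omega_j},\qquad Y=\sum_jt_j .
\]
Thus $Y$ is the transfer function from the force at the tip to the velocity of the tip. It is purely imaginary on the imaginary axis. We seek a rational function $\tilde G$ of degree $O(R)$, with positive real part in $\Re\lambda\ge0$, such that $Y+\tilde G$ has no zeros in $\Re\lambda\ge-R$. It will be the mobility of the device.

We always write $\omega=\Im\lambda$, and $j(\lambda)$ is the index of a frequency nearest to $\omega$.

\begin{proposition}\label{P4}
We have $c\le\beta_k\le C$. For $j=j(\lambda)$ and $k\neq j$,
\begin{equation}\label{11}
cj^2\le1+|\omega|\le Cj^2,\qquad|\omega-\omega_k|\ge c|k-j|(|k|+|j|),
\end{equation}
\begin{equation}\label{12}
\sum_{k\ne j}\frac1{|\lambda-i\omega_k|^2}\le\frac C{j^2},\qquad
|Y(\lambda)-t_j(\lambda)|\le\frac C{|j|}+\frac{C|\Re\lambda|}{j^2}.
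\end{equation}
\end{proposition}
\textbf{Proof.} Suppose that a mode $\varphi$ vanishes at $\ell$. By the boundary conditions we may normalize $\varphi'(\ell)=-1$. The functions $\varphi,-\varphi',r\varphi'',-(r\varphi'')'$ are then nonnegative at $\ell$. In the variable $\ell-x$ they solve a linear system with nonnegative coefficients. So $\varphi'(0)\le-1$, a contradiction. Hence $\beta_k>0$, and the frequencies are simple.

Next we use Birkhoff's asymptotics \cite[Chapter II]{Naimark}; see also \cite{Guo}. Let $s(x)=\int_0^x(\rho/r)^{1/4}$. For large $\kappa$ in a strip about the positive axis, the equation $(r\varphi'')''=\kappa^4\rho\varphi$ has the solutions
\[
\alpha(x)\exp(i^\nu\kappa s(x))\,(1+O(1/\kappa)),\qquad\nu=0,1,2,3,
\]
with a smooth $\alpha>0$. They are analytic in $\kappa$, and the formulas may be differentiated three times. The springs contribute $O(1/\kappa)$ to the normalized boundary conditions. The frequency equation is therefore $\cos\kappa s(\ell)+O(1/\kappa)=0$, and the modes are multiples of
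\[
\alpha\big(\cos\kappa s-\sin\kappa s-e^{-\kappa s}-\sin(\kappa s(\ell))\,e^{-\kappa(s(\ell)-s)}\big)+O(1/\kappa).
\]
By Rouch\'e's theorem and normalization, there are $a_\infty,\beta_\infty>0$ such that, for $j\ge1$,
\[
\omega_j=a_\infty j^2+O(j),\qquad cj\le\omega_{j+1}-\omega_j\le Cj,\qquad\beta_j=\beta_\infty+O(1/j).
\]
This gives the bounds on $\beta_k$, (\ref{11}) and the first part of (\ref{12}).

For $j>0$ consider $\sum_{k\ne j}\beta_k/(\omega_k-\omega_j)$. The terms with $k<0$ contribute $O(1/j)$. For $k>0$, replace $\beta_k$ by $\beta_\infty$ and $\omega_k-\omega_j$ by $a_\infty(k^2-j^2)$. The error is at most
\[
C\sum_{k\ge1,\,k\ne j}\Big(\frac1{k|k^2-j^2|}+\frac{k+j}{(k^2-j^2)^2}\Big)\le\frac Cj .
\]
Also $\sum_{k\ge1,k\ne j}(k^2-j^2)^{-1}=3/(4j^2)$. So $|(Y-t_j)(i\omega_j)|\le C/|j|$, and by symmetry this holds for $j<0$ too. Finally, integrate $|(Y-t_j)'|\le C/j^2$ along the segment from $i\omega_j$ to $\lambda$. \hfill$\Box$

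\subsection{An infinite-dimensional device}

Let $n$ be a large integer. No constant below depends on $n$. Put
\[
\gamma=\frac1n,\qquad d(\lambda)=\min\big(n,\sqrt{1+|\lambda|}\,\big),\qquad
m(\omega)=\begin{cases}n,&|\omega|\le8n,\\ n/d(\omega),&|\omega|>8n,\end{cases}
\]
\[
G_0(\lambda)=\gamma+(1+\lambda)^{-1/2},\qquad H_0=\frac1{Y+G_0}.
\]
The function $d$ has Lipschitz constant $1/2$, and $d(\omega)\le C|j(\lambda)|$. A function $F$ is called \emph{real} if $F(\bar\lambda)=\overline{F(\lambda)}$. Constants that also depend on a small parameter $\eta$ are written $c_\eta,C_\eta$.

\begin{proposition}\label{P5}
There is $\delta\in(0,1/2)$ with the following property. For every small $\eta>0$ there is a real function $H$, bounded and analytic on $\Re\lambda\ge-\delta n/4$, such that:
\begin{itemize}
\item[(a)] $H(i\omega_j)=0$ and $H'(i\omega_j)=1/\beta_j$ for all $j$;
\item[(b)] $G:=1/H-Y$ satisfies $\Re G\ge c/d$ and $|G|\le C/d$ on the imaginary axis;
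\item[(c)] $|H|\le ne^{C_\eta m(\omega)}$ in the strip $-\delta n/4\le\Re\lambda\le0$;
\item[(d)] $|H_0|\le Cn$ and $|H-H_0|\le C\eta n$ in the part of this strip where $|\omega|\ge4n^2$.
\end{itemize}
\end{proposition}
\textbf{Proof.} \emph{Step 1: $|H_0|\le Cd$ on $\Pi=\{\Re\lambda\ge-\delta d(\omega)\}$ for small $\delta$.}
On $\Pi$ we have $\Re(1+\lambda)\ge(1-|\omega|)/2$. Hence $\Re G_0\ge c/d$ and $|G_0|\le C/d$. For $\Re\lambda\ge0$ the claim follows from $\Re Y\ge0$.

Let $\Re\lambda<0$ and $j=j(\lambda)$. Here $d(\lambda)$ and $d(\omega)$ are comparable. If $|\lambda-i\omega_j|\ge\delta^{1/4}d$, then (\ref{12}) gives $\Re Y\ge-C\delta^{1/2}/d$. Otherwise $|t_j|\ge c\delta^{-1/4}/d$, while $|Y-t_j+G_0|\le C/d$. In both cases $|Y+G_0|\ge c/d$ for small $\delta$.

Let $\mathcal B$ be the space of functions continuous on $\Pi$ and analytic inside, with $\|f\|=\sup|f|/d<\infty$. Thus $\|H_0\|\le C$, and $H_0$ satisfies (a).

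\emph{Step 2: interpolation.} Put $d_j=d(\omega_j)$ and
\[
\mathcal Jf=\big(f(i\omega_j)/d_j,\ 4\delta f'(i\omega_j)\big)_j .
\]
We claim that for small $\delta$ the map $\mathcal J:\mathcal B\to\ell^\infty$ has a linear right inverse $\mathcal I$ of norm at most $C$. For bounded coefficients let
\[
f=\sum_kd_k(\alpha_kg_k^3+\alpha_k'g_k^4),\qquad g_k(\lambda)=\frac{4\delta d_k}{\lambda-i\omega_k+4\delta d_k}.
\]
On $\Pi$ we have $|g_k|\le2$. For $k\ne j=j(\lambda)$, (\ref{11}) gives $|g_k|\le C\delta/|k-j|$ and $d_k\le C|k-j|d_j$. So $\|f\|\le C\sup(|\alpha_k|+|\alpha_k'|)$.

The term $k=j$ contributes $(\alpha_j+\alpha'_j,\,-3\alpha_j-4\alpha_j')$ to $(\mathcal Jf)_j$, which is an invertible map. The other terms contribute an operator of norm $O(\delta^3)$ on $\ell^\infty$. The claim follows. From now on $\delta$ is fixed.

\emph{Step 3: approximation by functions analytic in a half-plane.}
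Let $\chi(\lambda)=\chi_0(-\Re\lambda/(\delta d(\omega)))$, where $\chi_0$ is smooth, equals $1$ on $(-\infty,1/2]$ and vanishes on $[1,\infty)$. For $f\in\mathcal B$, the function $f\bar\partial\chi$ is bounded by $C\|f\|$. It is supported in the layer
\[
\Lambda=\{\zeta:-\delta h\le\Re\zeta\le-\delta h/2\},\qquad h=d(\Im\zeta).
\]
Let $A\ge1$. For $\zeta\in\Lambda$ and $z=\lambda-\zeta$ put
\[
M=\Big\lceil\frac{An}h\Big\rceil,\qquad E=\Big(1+\frac z{2n}\Big)^{-M},\qquad
\mathcal K(\lambda,\zeta)=\frac{E}{z^3}\Big(\frac{2n(1-E)}M\Big)^2,
\]
\[
\mathcal Sf(\lambda)=\chi(\lambda)f(\lambda)-\frac1\pi\iint_\Lambda\mathcal K(\lambda,\zeta)\,(f\bar\partial\chi)(\zeta)\,d^2\zeta .
\]
The function $\mathcal K-1/z$ is analytic in $\Re\lambda>-2n$. Since $1/(\pi z)$ is the fundamental solution of $\bar\partial$, the function $\mathcal Sf$ is analytic there. The estimates below show that the integral converges.

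Let $-\delta n/4\le\Re\lambda\le0$. If $|\Im z|\ge2n$, then $|E|\le1$ and $|\mathcal K|\le Ch^2/|z|^3$. If $|\Im z|<2n$, then $M\le CAm(\omega)$, and $\Re(1+z/(2n))\ge1/2$ gives $|\mathcal K|\le8^{M+1}/|z|$. Hence
\begin{equation}\label{13}
|\mathcal Sf(\lambda)|\le\|f\|\,n\,e^{CAm(\omega)} .
\end{equation}

Now let $\lambda$ belong to
\[
\Gamma=\{\Re\lambda\ge0\}\cup\{\Re\lambda\ge-\delta n/4,\ |\omega|\ge4n^2\}.
\]
Then $\chi=1$ near $\lambda$. For every $\zeta\in\Lambda$, either $\Re z\ge\delta h/4$ or $|\Im z|\ge3n^2$. In both cases $|E|\le e^{-cA}$ on the disc of radius $\delta h/8$ about $\lambda$. Cauchy's estimates give
\[
|\partial_\lambda^s\mathcal K|\le Ce^{-cA}h^{2-s}/|z|^3,\qquad s=0,1,2 .
\]
With $d=d(\lambda)$ and $t=|\Im z|$, we have $|z|\ge c(d+t)$ and $h^2\le d^2+t\le d^2(1+t/d)$. The width of $\Lambda$ is at most $h$, and
\[
\int_0^\infty\frac{d^{3-s}(1+t/d)^{3/2}}{(d+t)^3}\,dt=2d^{1-s}.
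\]
Taking $A=A(\eta)$ large, we obtain
\begin{equation}\label{14}
|(\mathcal Sf-f)^{(s)}|\le\eta\|f\|\,d^{1-s}\quad\text{on }\Gamma,\qquad s=0,1,2 .
\end{equation}

\emph{Step 4: the function $H$.} By (\ref{14}), $\mathcal{JSI}=I+O(\eta)$. So there is $y\in\ell^\infty$ with $\|y\|\le C\eta$ such that $H=\mathcal S(H_0+\mathcal Iy)$ satisfies $\mathcal JH=\mathcal JH_0$. This is (a), and (\ref{13}) gives (c).

Every $\lambda\in\Gamma$ is the centre of a disc of radius $cd(\lambda)$ contained in $\Pi$. Cauchy's estimates for $\mathcal Iy$, together with (\ref{14}), give
\[
|(H-H_0)^{(s)}|\le C\eta d^{1-s}\quad\text{on }\Gamma,\qquad s=0,1,2 .
\]
This proves (d) and, with (c), the boundedness of $H$. All these properties survive averaging $H(\lambda)$ with $\overline{H(\bar\lambda)}$, so we may take $H$ real.

On the imaginary axis put $\Delta=\min(d,|\omega-\omega_{j(\lambda)}|)$. The function $H-H_0$ has double zeros at the points $i\omega_j$, so $|H-H_0|\le C\eta\Delta^2/d$. By (\ref{12}), $|H_0|\ge c\Delta$. Hence $|H|\geq c\Delta$ for small $\eta$, and
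\[
|G-G_0|=\frac{|H-H_0|}{|HH_0|}\le\frac{C\eta}d .
\]
This gives (b). \hfill$\Box$

\subsection{Reduction to a device of finite order}

\begin{proposition}\label{P6}
There is $\theta>0$ such that, for all large $n$ and $R=\theta n$, there is a real rational function $\tilde G$ of degree at most $Cn$ with the following properties. On $\Re\lambda\ge0$ it is bounded and $\Re\tilde G\ge c/n$. The function $1/(Y+\tilde G)$ is bounded and analytic on $\Re\lambda\ge-R$.
\end{proposition}
\textbf{Proof.} Let $\theta\le\delta/8$ and $\Omega=\{\Re\lambda\ge-2R\}$. In this proof $d=d(\omega)$, and ``the strip'' means $-2R\le\Re\lambda\le0$.

\emph{Step 1: a Bezout identity.} Put
\[
\tau(\lambda)=\sum_{|k|>n}t_k(\lambda)+\sum_{|k|\le n}t_k(\lambda+4R),\qquad
\Theta(\lambda)=\prod_{|k|\le n}\frac{\lambda-i\omega_k}{\lambda+4R-i\omega_k}.
\]
In $\Omega$ we have $|\Theta|\le1$, with equality on $\partial\Omega$, and
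\begin{equation}\label{15}
|\tau-Y|\le CR\sum_{|k|\le n}|\lambda-i\omega_k|^{-2}.
\end{equation}
By (\ref{12}) and (\ref{15}), $|\tau-t_j|\le C\gamma$ in the strip whenever $j=j(\lambda)$ satisfies $|j|>n$.

We claim that $|\tau+\gamma|\ge\gamma/2$ in $\Omega$ if $\theta$ is small. For $\Re\lambda\ge0$ this is clear. In the strip, the terms of $\tau$ with $|k|\le n$ have positive real part. If $|\lambda-i\omega_k|\ge\theta^{1/4}n$ for all $|k|>n$, then the gaps in (\ref{11}) give $\Re\tau\ge-C\theta^{1/2}\gamma$. Otherwise $|j|>n$ and $|t_j|\ge c\theta^{-1/4}\gamma$, while $|\tau-t_j|\le C\gamma$. The claim follows, and we fix $\theta$.

The function $\Phi=\Theta/(\tau+\gamma)$ is bounded and analytic in $\Omega$. Its zeros there are the points $i\omega_j$, and they are simple. The function $\Phi(Y+\gamma)=\Theta+\Phi(Y-\tau)$ is also bounded and analytic. In the strip $|\Phi t_{j(\lambda)}|\le C$: use the factor of $\Theta$ if $|j|\le n$, and $|\tau-t_j|\le C\gamma$ if $|j|>n$. So (\ref{12}) and (\ref{15}) give
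\begin{equation}\label{16}
|\Phi|\le2n,\qquad|\Phi(Y+\gamma)|\le C(n/d)^2\quad\text{in the strip},
\end{equation}
\begin{equation}\label{17}
|Y+\gamma|+|1/\Phi|\le C\gamma(n/d)^2\quad\text{on }\partial\Omega .
\end{equation}

With $H$ and $G$ from Proposition \ref{P5}, define
\[
F_1=\frac H\Phi,\qquad F_2=n\,\frac{1-H(Y+\gamma)}\Phi .
\]
These functions are analytic in $\Omega$ by (a). They are bounded outside small discs of fixed radius about the points $i\omega_j$, and hence in all of $\Omega$. They satisfy
\begin{equation}\label{18}
\Phi\big((Y+\gamma)F_1+\gamma F_2\big)=1,\qquad G=\gamma+\gamma F_2/F_1 .
\end{equation}

Put $\omega^*=n^2/\eta^2$. On $\partial\Omega$ we have
\begin{equation}\label{19}
|F_1-1|+|F_2|\le\begin{cases}e^{C_\eta m(\omega)},&|\omega|\le\omega^*,\\ C\eta,&|\omega|>\omega^*.\end{cases}
\end{equation}
The first bound follows from (c), (\ref{17}) and $m\ge n/d\ge1$. For the second, note that if $|\omega|>\omega^*$ and $\eta$ is small, then $|G_0-\gamma|+|\tau-Y|\le C\eta\gamma$ and $|\Theta-1|\le C\eta$. With (d) and (\ref{17}), this shows that $H(Y+\gamma)$ and $H(\tau+\gamma)$ are both $1+O(\eta)$.

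\emph{Step 2: rational approximation.} Let $\nu$ run through the list consisting of $0$, repeated $n$ times, and the numbers $\pm k^2$ with $1\le k\le2n/\eta$. Put
\[
\Psi=\prod_\nu\frac{\lambda-i\nu}{\lambda+8R-i\nu},\qquad
\Psi_0=\prod_\nu\frac{\lambda-i\nu}{\lambda+4R-i\nu}.
\]
Each factor of $\Psi$ has modulus at most $1$ in $\Omega$. Let $\lambda$ lie in the strip, with $|\omega|\le\omega^*$. At least $c\,m(\omega)$ members of the list lie within $3n/\eta$ of $\omega$, and each gives a factor of modulus at most $1-c_\eta$. So $|\Psi|\le e^{-c_\eta m(\omega)}$ there.

We also have $|\Psi_0|^6\le|\Psi|$ for $\Re\lambda\ge-R$. Indeed, for $x=\Re z\ge-R$,
\[
\frac{|z+8R|^2}{|z|^2}=1+\frac{16Rx+64R^2}{|z|^2}\le1+6\,\frac{8Rx+16R^2}{|z|^2}\le\Big(\frac{|z+4R|^2}{|z|^2}\Big)^6 .
\]

Let $F$ be $F_1-1$ or $F_2$. By (\ref{19}) and the maximum principle, there is an integer $p=p(\eta)$ such that $|F\Psi^p|\le C\eta$ in $\Omega$. Increasing $p$, we also have $|\Psi|^p\le(d/n)^2$ in the strip.

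We use the following consequence of the Schur algorithm \cite[Chapter I]{Garnett}. If a function is analytic and bounded by $1$ in a half-plane, then at any $k$ interior points, counted with multiplicity, it is interpolated by a rational function of degree at most $k$ that is also bounded by $1$. Apply this to $F\Psi^p$ at the zeros of the Blaschke product $\Psi_0^{12p}$. We obtain a rational $\hat F$ with $|\hat F-F\Psi^p|\le C\eta|\Psi_0|^{12p}$ in $\Omega$. Then $|\hat F/\Psi^p-F|\le C\eta|\Psi|^p$ for $\Re\lambda\ge-R$.

After averaging with the reflected functions, we have real rational functions $\tilde F_1,\tilde F_2$ of degree at most $C_\eta n$. They are bounded on $\Re\lambda\ge-R$, and
\begin{equation}\label{20}
|\tilde F_1-F_1|+|\tilde F_2-F_2|\le C\eta\,(d/n)^2,\qquad-R\le\Re\lambda\le0 .
\end{equation}

\emph{Step 3: stability and passivity.} Put $\tilde G=\gamma+\gamma\tilde F_2/\tilde F_1$ and
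\[
D=\Phi\big((Y+\gamma)\tilde F_1+\gamma\tilde F_2\big).
\]
By (\ref{16}), (\ref{18}) and (\ref{20}), $|D-1|\le C\eta$ on the line $\Re\lambda=-R$. As $D$ is bounded, the same holds to the right of this line. For small $\eta$, the function $\tilde H=1/(Y+\tilde G)=\Phi\tilde F_1/D$ is therefore bounded and analytic on $\Re\lambda\ge-R$.

On the imaginary axis $1/F_1=\Phi(Y+G)$, so (b) and (\ref{16}) give $|F_1|\ge c(d/n)^2$. By (\ref{20}), for small $\eta$,
\[
|\tilde G-G|=\frac{|\gamma(\tilde F_2-F_2)-(G-\gamma)(\tilde F_1-F_1)|}{|\tilde F_1|}\le\frac{C\eta}d .
\]
We now fix $\eta$ so small that $\Re\tilde G\ge c/d$ on the axis. Then $\Re\tilde H\ge0$ on the axis, and so $\Re\tilde H>0$ for $\Re\lambda>0$. Hence $\tilde G=1/\tilde H-Y$ has no poles there. It is rational and bounded on the axis, so it is bounded on $\Re\lambda\ge0$. The minimum principle gives $\Re\tilde G\ge c/n$. \hfill$\Box$

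\begin{theorem}\label{T2}
Assume (\ref{2}) and $\rho,r\in C^\infty[0,\ell]$. There are $c>0$ and $N_0$ such that
\[
\sigma^{\rm tip}(N)\ge cN\qquad\text{for all }N\ge N_0 .
\]
Such a rate is achieved by a tip device with at most $N$ springs and masses in total.
\end{theorem}
\textbf{Proof.} Take $\tilde G$ from Proposition \ref{P6}, and let $k\le Cn$ be its degree. The impedance $Z=1/\tilde G$ is positive real. It is finite and nonzero at $0$ and at $\infty$.

We apply the reciprocal realization theorem \cite{YT,Willems} to $z\mapsto Z(1/z)$. It states that a real rational positive real function of degree $k$, finite at infinity, can be written as $D_0-C_0(z+T_0)^{-1}E_0$, where $T_0$ has order $k$ and the real matrix
\[
\mathcal T=\begin{pmatrix}D_0&C_0\\E_0&T_0\end{pmatrix}
\]
has two properties: $\mathcal T+\mathcal T^{\top}\ge0$, and $\operatorname{diag}(1,I_{k_+},-I_{k_-})\,\mathcal T$ is symmetric for some $k_++k_-=k$. Grouping the first $1+k_+$ coordinates, we get
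\[
\mathcal T=\begin{pmatrix}P_+&B_+\\-B_+^{\top}&Q\end{pmatrix},\qquad P_+\ge0,\quad Q\ge0 .
\]
Take $V_1=\mathbb C^{k_+}$ and $\hat q=(u(\ell),v)$. The formulas $\langle Pq,q\rangle=\langle P_+\hat q,\hat q\rangle$ and $B_1^*q=B_+^{\top}\hat q$ define a tip device with $k_+$ springs and $k_-$ masses.

The matrix $T_0$ is invertible because $Z(\infty)$ is finite. It follows that the operator $T$ in (\ref{5}) is injective. It is also compact, so $\mathcal A$ has compact resolvent.

Let $y$ be the velocity of the tip, $F$ the force on it, and $\xi=(v,w)$. Write $u=\sum u_j\varphi_j$ with $\varphi_j(\ell)>0$, and put $z_{\pm j}=(\dot u_j\pm i\omega_ju_j)/\sqrt2$. The system becomes
\[
\dot z_j=i\omega_jz_j+\sqrt{\beta_j}\,F,\qquad y=\sum_{j\ge1}\sqrt{\beta_j}\,(z_j+z_{-j}),
\]
\[
T_0\dot\xi+\xi+E_0y=0,\qquad-F=D_0y+C_0\dot\xi,
\]
with $2\mathcal E=\sum|z_j|^2+|\xi|^2$. Solved for $y$, the last two equations are a minimal realization of $y=-\tilde GF$.

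Suppose that $\mathcal A$ has an eigenvalue $\lambda$ with $\Re\lambda\ge-R$. If $F\ne0$ on the eigenvector, controllability shows that $\lambda$ is a pole of neither $Y$ nor $\tilde G$. Then $Y(\lambda)+\tilde G(\lambda)=0$, contrary to Proposition \ref{P6}. If $F=0$, then $z=0$ or $\xi=0$, since $Y$ and $\tilde G$ have no common pole. So $y=0$, and observability gives $z=0$ and $\xi=0$. Thus $\mathcal A$ has no spectrum in $\Re\lambda\ge-R$.

Now solve $(\lambda-\mathcal A)(z,\xi)=f$ for large $|\lambda|$ in this half-plane, at distance at least $1$ from all the points $i\omega_j$. There $\sum_j|\lambda-i\omega_j|^{-2}\le C$, and
\[
z_j=\frac{f_j+\sqrt{\beta_j}F}{\lambda-i\omega_j},\qquad y=YF+O(\|f\|).
\]
The device gives $y=-\tilde GF+O(\|f\|)$ and $\xi=O(|F|+\|f\|)$, with constants depending on the device. Since $1/(Y+\tilde G)$ is bounded, $F$, $z$ and $\xi$ are $O(\|f\|)$. The maximum principle extends this bound to the excluded discs.

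So the resolvent is bounded on $\Re\lambda\ge-R$. By the Gearhart--Pr\"uss theorem \cite{Pruss}, $\|e^{t\mathcal A}\|=O(e^{-Rt})$. The decay rate is therefore at least $2\theta n$. Take $n=\lfloor N/C\rfloor$. \hfill$\Box$

\section{Some special cases}

\subsection{Beams with well separated frequencies}

\begin{theorem}\label{T3}
Assume (\ref{2}) and $\omega_j\ge(2j-1)\omega_1$ for all $j$. Then, as $N\to\infty$,
\[
\frac8\pi\,\omega_1N-O(1)\le\sigma^*(N)\le\frac8\pi\,\omega_1N+O\Big(\frac N{\log N}\Big).
\]
\end{theorem}
\textbf{Proof.} The upper bound is Theorem \ref{T1}. Let $k$ be the number of frequencies below $R_0=4\omega_1N/\pi$. By (\ref{3}), $k=O(\sqrt N)$, so $k<N$ for large $N$. Put
\[
R=\frac{R_0}{1+C/N},\qquad\nu_j=R\tan\frac{(2j-1)\pi}{4N},\quad1\le j\le N .
\]
Since $\tan x\le x(1+x^2)$ on $[0,1]$, a suitable constant $C$ gives $\nu_j\le(2j-1)\omega_1\le\omega_j$ for $j\le k$.

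Take $V_1=\mathbb C^{N-k}$ and $Q=0$. Let $e_j=\varphi_j/\omega_j$ for $j\le k$, and let $e_{k+1},\dots,e_N$ be an orthonormal basis of $V_1$. These vectors are orthonormal in $U$; call their span $U_0$. Let the $j$th column of $B_1$ be $(\nu_j^{-2}-\omega_j^{-2})^{1/2}e_j$ for $j\le k$, and $\nu_j^{-1}e_j$ for $j>k$. Then $BB^*=\operatorname{diag}(\nu_j^{-2})$ on $U_0$.

The even part of $(1+\lambda/R)^{2N}$ is $\prod_j(1+\lambda^2/\nu_j^2)$. The ratio of the odd part to the even part is $\tanh(2N\operatorname{artanh}(\lambda/R))$. This ratio vanishes at infinity and has the positive residues $(R^2+\nu_j^2)/(2NR)$ at $\pm i\nu_j$. So it equals $\sum_jg_j^2\lambda/(1+\lambda^2/\nu_j^2)$ with real $g_j$. On $U_0$ take the single damper $P=gg^*$, where $g=\sum g_je_j$. Then
\[
\det(I+\lambda P+\lambda^2BB^*)|_{U_0}=(1+\lambda/R)^{2N},
\]
so this finite-dimensional part of the system has the single eigenvalue $-R$.

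On the remaining modes take $P\varphi_j=2R\omega_j^{-2}\varphi_j$. They obey $\ddot u_j+2R\dot u_j+\omega_j^2u_j=0$ with $\omega_j\ge R$. Their energy is $O((1+t)^2e^{-2Rt})$ times its initial value, uniformly in $j$. Hence the decay rate is $2R=(8/\pi)\omega_1N-O(1)$. \hfill$\Box$

\subsection{The uniform cantilever}

Let $\rho$ and $r$ be constant and $k_r=k_d=0$. The values of $\kappa_j$ quoted in Section 2 give $\kappa_j^2\ge(2j-1)\kappa_1^2$. So all three theorems apply.

\begin{corollary}
For the uniform cantilever, the least number of masses in a device with decay rate at least $\sigma$ is
\[
(1+o(1))\,\frac{\pi\ell^2}{8\kappa_1^2}\sqrt{\frac\rho r}\;\sigma\qquad(\sigma\to\infty).
\]
For tip devices the least number is also of exact order $\sigma$.
\end{corollary}

\section{Conclusions}

For smooth beams and passive devices that add no static stiffness beyond the boundary springs, the number of masses determines the order of the best decay rate. No arrangement of dampers, springs and levers can make up for too few masses. In particular, the case $N=0$ of (\ref{10}) shows that the boundedness of the rate in \cite{BHK} is a property of system (\ref{1}) and not of the Lyapunov method. A device confined to the tip is as effective as one acting along the whole beam, up to a factor depending only on the beam.

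Our constructions allow ideal levers and place no limit on the sizes of the elements. We do not estimate the prefactor $M$ in the decay estimate. The sharp constant remains undetermined for tip devices, and for beams that violate $\omega_j\ge(2j-1)\omega_1$.

\end{document}
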